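# Fairness Shields from One Inequality: A Short Proof of Bounded-Horizon Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness shield overrides some decisions of a classifier so that every run of a given length is fair. Cano, Henzinger, Könighofer, Kueffner, and Mallik showed that a shield of least expected cost can be computed in $O(|R|\cdot|\mathcal X|)$ time and space. Here $\mathcal X$ is the input space and $R$ is the set of values of the counters that measure fairness. We give a short, self-contained proof in which one inequality establishes feasibility, fairness, and optimality together. Like the original argument, ours counts operations at unit cost and needs counters that can be updated step by step and that determine the elapsed time. For demographic parity and equal opportunity, we also shorten the proofs of the conditional guarantees for periodic shields.

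## 1 Introduction

A classifier that is fair on average can still produce a biased sequence of decisions. Cano et al. (2024b) address this with a *fairness shield*, which reads each recommendation and may reverse it at a cost. The shield must keep the bias after $T$ decisions below a threshold on every run, while paying as little as possible in expectation. Their main theorem (their Thm. 1) says that such a shield can be synthesized efficiently, although the number of histories is exponential in $T$.

**Example 1 (Running example: two loan applicants).** Two applicants arrive in turn, each independently from group $a$ or $b$ with probability $1/2$. The classifier accepts group $a$ and rejects group $b$. Reversing a decision costs $1$ for group $a$ and $3$ for group $b$. A run is unfair if the applicants belong to different groups and receive different decisions.

**The existing proof.** The original argument has three stages.

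1. It defines the value of a history as a minimum over all shields that are fair after that history.
2. It derives a recursion for this value by expanding conditional expectations.
3. It argues that the value depends on the history only through the counters.

**The short proof.** We need none of these stages. We fill in a table $V$ directly on counter values and follow one number along the run: the cost paid so far plus the current entry of $V$. No shield can decrease its expectation, and the greedy shield keeps its expectation constant. The theorem follows by comparing times $0$ and $T$. The complete proof is in App. B.1.

The algorithm is that of Cano et al., and monotone quantities of this kind are classical in stochastic control (Sec. 5). Our contribution is the shorter derivation of their theorem.

**Scope.** We cover arbitrary history-dependent shields, arbitrary fairness conditions on the counters, and ground truth revealed after each decision. We assume that the counters are updatable and determine the time. The original proof uses this tacitly, and App. A shows how it fails otherwise.

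## 2 Shields and Fairness

**Inputs and traces.** An *input* $x=(g,r,c)$ consists of a group $g\in\{a,b\}$, a recommendation $r\in\{0,1\}$, and a cost $c\ge0$. Inputs are drawn independently from a known distribution $\theta$ on a finite set $\mathcal X$. After a final decision $y\in\{0,1\}$ is made, with $1$ meaning acceptance, a ground truth $z\in\{0,1\}$ is drawn from a known distribution $P(\cdot\mid x)$. If ground truth plays no role, we set $P(1\mid x)=1$.

A *step* is a triple $e=(x,y,z)$, and its cost is $\ell(x,y)=c\cdot\mathbf 1\{y\ne r\}$. A *trace* $\tau$ is a finite sequence of steps, and $\mathit{cost}(\tau)$ is the sum of their costs.

**Shields.** A *shield* $\pi$ maps a trace and an input to a decision. It generates random traces $\tau^0,\dots,\tau^T$. The trace $\tau^0$ is empty, and $\tau^{t+1}$ extends $\tau^t$ by $(x,\pi(\tau^t,x),z)$ with probability $\theta(x)P(z\mid x)$. We write $\mathbb E_\pi$ for the resulting expectation and use the convention $0\cdot\infty=0$.

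**Fairness.** A *statistic* $\mu$ maps traces to vectors of $p$ counters. The *bias* $\varphi(\tau)$ is a function of $\mu(\tau)$, and $\kappa\geq 0$ is the threshold. Let $R=R_{\mu,T}$ be the set of values of $\mu$ on traces of length at most $T$, and let $s_0$ be its value on the empty trace.

For demographic parity (DP), $\mathtt{den}^g$ counts the individuals of group $g$, and $\mathtt{num}^g$ counts those who were accepted. Equal opportunity (EqOpp) counts only individuals with $z=1$. In both cases
$$
\varphi=|\mathtt{WF}^a-\mathtt{WF}^b|,\qquad \mathtt{WF}^g=\mathtt{num}^g/\mathtt{den}^g,
$$
with $\varphi=0$ if a denominator vanishes. Disparate impact uses the counters of DP and takes the quotient of the two rates.

**Definition 1 (FinHzn shields).** A shield $\pi$ is *fair* if $\varphi(\tau^T)\le\kappa$ on every run of positive probability. A *FinHzn shield* minimizes $\mathbb E_\pi[\mathit{cost}(\tau^T)]$ among fair shields.

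**Assumption 1 (Counters).**

- (a) The value $\mu(\tau e)$ is computed from $s=\mu(\tau)$ and $e$. We denote it by $s\cdot e$.
- (b) The value $s=\mu(\tau)$ determines $|\tau|$. We call $|\tau|$ the *time* of $s$.

The four counters of DP and disparate impact satisfy this assumption. EqOpp satisfies it with a fifth counter for the steps with $z=0$, which matches the value $p=5$ in Cano et al. (2024b). We charge unit cost for arithmetic, table accesses, counter updates, reading the time, and testing $\varphi\le\kappa$.

## 3 Synthesis of FinHzn Shields

We define a table $V\colon R\to[0,\infty]$ backwards in time.

**Base case.** If $s$ has time $T$, let
$$
V(s)=\begin{cases}0&\text{if the bias at }s\text{ is at most }\kappa,\\ \infty&\text{otherwise.}\end{cases}\tag{1}
$$

**Recursive case.** If $s$ has time less than $T$, let
$$
Q(s,x,y)=\ell(x,y)+\sum_z P(z\mid x)\,V\big(s\cdot(x,y,z)\big),
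\qquad
V(s)=\sum_x\theta(x)\min_y Q(s,x,y).\tag{2}
$$

The *greedy shield* $\pi^*$ answers $(\tau,x)$ with a decision $y$ that minimizes $Q(\mu(\tau),x,y)$. Eqs. (1) and (2) are definitions, so there is no recursion to justify.

**Theorem 1.** *Under Assump. 1, the table $V$ can be computed in $O(|R|\cdot|\mathcal X|)$ time and $O(|R|+|\mathcal X|)$ space. A fair shield exists if and only if $V(s_0)<\infty$. In that case $\pi^*$ is a FinHzn shield with expected cost $V(s_0)$.*

Each decision of $\pi^*$ is read from $V$ in constant time. Listing all of them takes $O(|R|\cdot|\mathcal X|)$ time and space, which is the form of the result in Cano et al. (2024b). The running time is $O(T^4|\mathcal X|)$ for DP and $O(T^5|\mathcal X|)$ for EqOpp.

The proof, in App. B.1, follows the *budget*
$$
B(\tau)=\mathit{cost}(\tau)+V(\mu(\tau)).
$$
The initial budget is the same for all shields. The final budget is the total cost on a fair run and is infinite on an unfair one. In between, the minimum in Eq. (2) prevents the expected budget from falling.

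**Example 2 (Continuation of Ex. 1).** After the first applicant, $V$ equals $3/2$ for an accepted $a$, $1/2$ for a rejected $b$, and $0$ otherwise. Hence
$$
V(s_0)=\tfrac12\min\{0+\tfrac32,\ 1+0\}+\tfrac12\min\{0+\tfrac12,\ 3+0\}=\tfrac34 .
$$
The expected budgets of three shields are as follows.

| Shield | $t=0$ | $t=1$ | $t=2$ |
|---|---|---|---|
| Greedy | $3/4$ | $3/4$ | $3/4$ |
| Repairs only the last decision | $3/4$ | $1$ | $1$ |
| Never intervenes | $3/4$ | $1$ | $\infty$ |

## 4 Synthesis of Periodic Shields

Periodic fairness asks for $\varphi\le\kappa$ after every multiple of $T$ steps. This section is not needed for Thm. 1, and it treats only DP and EqOpp.

Thm. 1 uses nothing about the condition in Eq. (1) except that it can be tested on the final counters. We call such a condition a *target*. Each periodic shield of Cano et al. (2024b) runs the greedy shield in every period, for a target on that period's trace $\tau'$.

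- **Static-Fair** uses the target $\varphi(\tau')\le\kappa$.
- **Static-BW** fixes $0\le l<u\le1$ with $u-l\le\kappa$ and sets $N=\lceil1/(u-l)\rceil$. Its target is that both rates of $\tau'$ lie in $[l,u]$ whenever both denominators are at least $N$.
- **Dynamic** uses the target $\varphi(\sigma\tau')\le\kappa$ if the history $\sigma$ of earlier periods is empty or safe. Otherwise it imposes no constraint.

A history $\sigma$ is *safe* if every possible next period $\tau'$ satisfies
$$
\frac1{\mathtt{den}^a(\sigma\tau')}+\frac1{\mathtt{den}^b(\sigma\tau')}\le\kappa+\varphi(\sigma),
$$
where $1/0=\infty$. This is their Assump. 2.

**Theorem 2 (Conditional correctness of periodic shields).** *Let $\varphi$ be DP or EqOpp, and let $\tau=\tau_1\cdots\tau_m$ be a run of positive probability with $m$ periods. In each case below, every target arising along the run can be enforced, and $\varphi(\tau)\le\kappa$.*

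1. *The shield is Static-Fair, and $\mathtt{den}^a(\tau_i)=\mathtt{den}^b(\tau_i)$ for all $i$.*
2. *The shield is Static-BW, and $\mathtt{den}^g(\tau_i)\ge N$ for all $i$ and $g$.*
3. *The shield is Dynamic, and $\tau_1\cdots\tau_i$ is safe for all $1\le i<m$.*

These are their Thms. 2, 4, and 5 for the two properties, together with the supporting feasibility results. The proof, in App. B.2, clears denominators and uses one rounding rule.

## 5 Related Work

Alamdari et al. (2024) study fairness at bounded horizons and at periodic checkpoints. Cano et al. (2024a) merge statistically indistinguishable traces in dynamic programming, and Cano et al. (2024b) apply this idea to obtain the theorem proved here. The survey of Cano, Henzinger, and Kueffner (2025) presents the construction through the same value function on histories. Their energy shields (2026) intervene randomly and provide different guarantees.

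Eq. (2) is backward induction (Bellman 1957). The standard treatment of history-dependent policies (Puterman 1994, Ch. 4) evaluates each policy on histories, proves optimality equations on histories, and then reduces to Markov policies. It also assumes real-valued rewards, so a hard constraint requires an additional step. Lall's lecture notes give a short proof through Bellman operators, but they compare only state-feedback policies. Thm. 1 needs a comparison with all shields. Our inequality makes that comparison directly and handles the constraint at the same time.

The budget is an instance of the martingale criterion for optimality. See Davis and Varaiya (1973) and, for discounted problems in discrete time, Hernández-Lerma and Muñoz de Ozak (1992). We borrow this idea but invoke no result about it, since in our setting it reduces to a finite sum. The rounding sequences in App. B.2 are those of Cano et al. (2024b).

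## 6 Discussion and Future Work

**Randomized shields.** Ineq. (3) below holds for either decision, and hence for a random choice between them. Randomization therefore cannot lower the cost of a shield that must be fair with probability one.

**Feedback.** If the input distribution depends on the current counters, replace $\theta(x)$ by $\theta(x\mid s)$. The correctness proof is unchanged.

**Statistics without a clock.** If only Assump. 1(a) holds, one can add $|\tau|$ as a counter, which multiplies $|R|$ by at most $T+1$. We do not claim that this factor can be avoided. It would be useful to know when it can.

## References

Alamdari, P. A.; Klassen, T. Q.; Creager, E.; and McIlraith, S. A. 2024. Remembering to Be Fair: Non-Markovian Fairness in Sequential Decision Making. In *ICML*.

Bellman, R. 1957. *Dynamic Programming*. Princeton University Press.

Cano, F.; Henzinger, T. A.; Könighofer, B.; Kueffner, K.; and Mallik, K. 2024a. Abstraction-Based Decision Making for Statistical Properties. In *FSCD*, LIPIcs 299, 2:1–2:17.

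Cano, F.; Henzinger, T. A.; Könighofer, B.; Kueffner, K.; and Mallik, K. 2024b. Fairness Shields: Safeguarding against Biased Decision Makers. arXiv:2412.11994.

Cano, F.; Henzinger, T. A.; and Kueffner, K. 2025. Algorithmic Fairness: A Runtime Perspective. arXiv:2507.20711.

Cano, F.; Henzinger, T. A.; and Kueffner, K. 2026. Energy Shields for Fairness. In *FAccT*. arXiv:2605.24926.

Davis, M. H. A.; and Varaiya, P. 1973. Dynamic Programming Conditions for Partially Observable Stochastic Systems. *SIAM Journal on Control* 11(2).

Hernández-Lerma, O.; and Muñoz de Ozak, M. 1992. Discrete-Time Markov Control Processes with Discounted Unbounded Costs: Optimality Criteria. *Kybernetika* 28(3).

Lall, S. EE365: Dynamic Programming Proof. Lecture notes, Stanford University.

Puterman, M. L. 1994. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

## A Additional Insights

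The original proof fills a table indexed by counter values and inputs, computing each entry once. It fails if either part of Assump. 1 is dropped.

### A.1 Counters without Updates

Let a single input have probability one, and hide a word $w\in\{0,1\}^T$. Set
$$
\mu(\tau)=\big(|\tau|,\ \mathbf 1\{\text{the decisions in }\tau\text{ spell }w\}\big),
$$
and call a run fair when the second counter is $1$. Then $|R|=T+2$, and a fair shield must output $w$. A deterministic algorithm that can only evaluate $\mu$ on traces needs $2^T-1$ evaluations in the worst case. So the complexity bound is false for unrestricted black-box statistics.

### A.2 Counters without a Clock

Let $T=2$, let $\mu$ count acceptances, and call a run fair if it contains an acceptance. The classifier always recommends rejection, and the cost is $1$ or $3$ with equal probability.

Suppose that both costs turn out to be $3$. An optimal shield rejects the first individual, since waiting costs only $2$ in expectation. It must then accept the second. The counter and the input are the same at both decisions, so no table indexed by them describes an optimal shield.

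## B Detailed Proofs

### B.1 Bounded-Horizon Shielding

**Theorem 1 (restated).** *Under Assump. 1, $V$ can be computed in $O(|R|\cdot|\mathcal X|)$ time and $O(|R|+|\mathcal X|)$ space. A fair shield exists if and only if $V(s_0)<\infty$, and then $\pi^*$ is a FinHzn shield with expected cost $V(s_0)$.*

*Proof.* Let $\pi$ be any shield, let $|\tau|<T$, and put $s=\mu(\tau)$. By Eq. (2), the average of $B(\tau e)$ over the next step $e$ under $\pi$ is
$$
\mathit{cost}(\tau)+\sum_x\theta(x)\,Q\big(s,x,\pi(\tau,x)\big)\ \ge\ \mathit{cost}(\tau)+V(s)\ =\ B(\tau),\tag{3}
$$
with equality for $\pi=\pi^*$. Averaging over $\tau=\tau^t$ gives
$$
V(s_0)=\mathbb E_\pi[B(\tau^0)]\le\mathbb E_\pi[B(\tau^1)]\le\dots\le\mathbb E_\pi[B(\tau^T)],
$$
with equality throughout for $\pi^*$. Nothing is subtracted, so infinite values cause no difficulty.

By Eq. (1), the last term is the expected cost of $\pi$ if $\pi$ is fair, and is $\infty$ otherwise. Thus, if any fair shield exists, $V(s_0)$ is finite and at most its expected cost. Conversely, if $V(s_0)$ is finite, the equalities show that $\pi^*$ is fair and has expected cost exactly $V(s_0)$.

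To compute $V$, evaluate Eqs. (1) and (2) recursively from $s_0$ and store each result. Each element of $R$ is evaluated once, using $O(|\mathcal X|)$ operations. The table and the recursion stack have at most $|R|$ entries each, and $\theta$ and $P$ occupy $O(|\mathcal X|)$ space. ∎

### B.2 Periodic Shielding

**Lemma 3 (Rounding).** *Consider DP or EqOpp. For each group $g$, let $f_g$ be the function $n\mapsto\lfloor w_gn\rfloor$ or the function $n\mapsto\lceil w_gn\rceil$, where $w_g\in[0,1]$. If $\mathtt{num}^g=f_g(\mathtt{den}^g)$ holds for both groups after some trace, then a shield can maintain both equations from then on.*

*Proof.* On an individual of group $g$, with current denominator $n$, output $f_g(n+1)-f_g(n)\in\{0,1\}$. If the individual is counted, both sides of that group's equation grow by this amount. Otherwise neither side changes. ∎

*Proof of Theorem 2.* Once a target can be enforced, Thm. 1 shows that the greedy shield enforces it.

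*Case 1.* Rejecting everyone enforces the target. Each period therefore satisfies $|\mathtt{num}^a-\mathtt{num}^b|\le\kappa\,\mathtt{den}^a$, even when its denominators vanish. Summing over periods gives the same inequality for $\tau$. The two denominators of $\tau$ are equal, so $\varphi(\tau)\le\kappa$.

*Case 2.* Apply Lem. 3 to the empty trace with $f_g(n)=\lceil ln\rceil$. For $n\ge N$ we have $ln\le f_g(n)<ln+1\le un$, so the target can be enforced. Each period therefore satisfies $l\,\mathtt{den}^g\le\mathtt{num}^g\le u\,\mathtt{den}^g$. Summing places both rates of $\tau$ in $[l,u]$, so $\varphi(\tau)\le u-l\le\kappa$.

*Case 3.* Rejecting everyone enforces the first target. Inductively, let $\sigma$ be a safe history with $\varphi(\sigma)\le\kappa$. Choose $w_a,w_b\in[0,1]$ with
$$
\mathtt{num}^g(\sigma)=w_g\,\mathtt{den}^g(\sigma),\qquad |w_a-w_b|=\varphi(\sigma).
$$
These are the two rates of $\sigma$, except that we take $w_a=w_b$ if a denominator vanishes. By symmetry, assume $w_a\ge w_b$. Apply Lem. 3 with $f_a(n)=\lfloor w_an\rfloor$ and $f_b(n)=\lceil w_bn\rceil$. At the end of the next period, the cumulative counters satisfy
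$$
-\kappa\ \le\ \varphi(\sigma)-\frac1{\mathtt{den}^a}-\frac1{\mathtt{den}^b}\ \le\ \mathtt{WF}^a-\mathtt{WF}^b\ \le\ \varphi(\sigma)\ \le\ \kappa,
$$
where the first inequality is the safety of $\sigma$. So the next target can be enforced, which completes the induction. ∎
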